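# Frequency-Domain Growth Rates of Sign-Indefinite Quadratic-Exponential Functionals for Linear Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon growth rate of quadratic-exponential functionals (QEFs) with an arbitrary real symmetric weighting matrix. Vladimirov, Petersen and James gave a frequency-domain formula for this rate for positive weights under a nondegeneracy condition. We prove it for weights of any signature and all zero-mean stationary Gaussian quantum processes with bounded spectral density, whenever the QEF is eventually finite at a slightly stronger risk sensitivity. For a stable open quantum harmonic oscillator with vacuum inputs, we then find the rate for every real value of the risk sensitivity parameter and every initial state with sub-Gaussian tails, provided the cost is switched on and off slowly over a vanishing fraction of the horizon. The rate is given by the formula up to and including the critical values at which the frequency-domain determinant first vanishes, and it is infinite beyond them. An example shows that the switching cannot be omitted, even for positive definite weights, so that the parameter range in the original theorem needs a correction.

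## 1. Introduction

Exponential moments of quadratic costs are the basic criteria of classical risk-sensitive control [1, 2]. One of their quantum counterparts is the quadratic-exponential functional (QEF) [3], the mean of the operator exponential of a time integral of a quadratic form in the system variables. Its growth rate with the time horizon bounds the tail probabilities of the cost and the worst-case mean cost under uncertainty in the quantum state.

Starting from the finite-horizon representation in [4], Vladimirov, Petersen and James [5, Theorem 1] expressed this rate as a log-determinant integral over frequencies. Their theorem concerns a stable open quantum harmonic oscillator (OQHO) in its invariant Gaussian state, with a positive definite weight and a nondegenerate noise commutator. They extended it in [6, Theorem 8.1] to stationary Gaussian processes whose commutator operator has no zero eigenvalues. Later work treats state-space computation [7], translation invariant networks [8] and feedback control [9]. These results are for positive semi-definite costs and stationary Gaussian states. Positivity is built into the Karhunen–Loève reduction of the cost to harmonic oscillator Hamiltonians, which excludes cross-correlations, energy differences and the supply rates of dissipativity theory.

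The present paper removes the sign and nondegeneracy restrictions and identifies a setting in which the formula describes the rate completely.

- Theorem 1 covers any symmetric weight, any bounded spectral density and any asymptotically flat time window, including the rectangular window of [5]. The formula holds if the QEF is eventually finite at a slightly stronger risk sensitivity. Explicit sufficient ranges are given, with optimal constants.
- Theorem 2 shows that, for processes with exponentially decaying shaping filters, a slow exponential switching of the cost makes the formula valid throughout the frequency-domain range, including its finite endpoints. On any compact part of this range, the switching time can be chosen independently of the horizon.
- Theorem 3 gives the rate of the slowly switched cost for every stable OQHO with vacuum inputs, every real risk sensitivity parameter and every initial state with sub-Gaussian tails, Gaussian or not.

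The switching is necessary in general. The proof in [5] identifies a finite-horizon spectral condition with its frequency-domain analogue, and Proposition 1 shows that they are not equivalent: for the rectangular window, the QEF can be infinite under the hypotheses of [5, Theorem 1]. Boundary eigenvalues with a similar effect are known for products of Toeplitz matrices in classical large deviations theory [10, 11].

The proofs use a determinant formula of the kind known for Bogoliubov transformations [12, 13], a factorisation from [7], trace averaging as in [3] and in the theory of tapered Toeplitz forms [14], and freezing of coefficients as in Gårding's inequality [15]. The main new steps are a universal spectral gap bound (Lemma 2) and a weighted operator inequality which survives at the critical parameter value (Lemma 4).

Section 2 describes the processes, and Section 3 treats the finite-horizon QEF. Section 4 establishes the frequency-domain formula. Sections 5 and 6 deal with switched costs and non-Gaussian initial states. Section 7 contains two examples, and Section 8 concludes.

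## 2. Gaussian quantum processes and open oscillators

Let $X(t)$, $t\in\mathbb R$, be a zero-mean stationary Gaussian quantum process with $n$ self-adjoint components, so that

$$\mathbf E(X(s)X(t)^{\rm T})=P(s-t)+i\Lambda(s-t),\qquad [X(s),X(t)^{\rm T}]=2i\Lambda(s-t),\tag{1}$$

with real continuous $P,\Lambda$, and the higher moments obey Wick's rule. The Fourier transforms $\int_{\mathbb R}e^{-i\lambda t}(\cdot)\,dt$ of $P,\Lambda$ are denoted by $\Phi,\Psi$. We assume throughout that the quantum spectral density $\Phi+i\Psi\succeq0$ exists and is bounded. Equivalently,

$$\Phi+i\Psi=FF^*,\qquad F\in (L^2\cap L^\infty)(\mathbb R,\mathbb C^{n\times m}).\tag{2}$$

Some results require that $F$ be the Fourier transform of a kernel $f$ with

$$\int_{\mathbb R}e^{\alpha|t|}\|f(t)\|\,dt<\infty\quad\text{for some }\alpha>0.\tag{3}$$

The kernel $\Lambda$ then has the same property.

Let $\mathcal F,\mathcal P,\mathcal L$ be the convolution operators on the $L^2$ spaces over $\mathbb R$ with symbols $F,\Phi,\Psi$. With the bar denoting complex conjugation of kernels, put

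$$\mathcal K:=\mathcal F\mathcal F^*=\mathcal P+i\mathcal L,\qquad \Delta:=\mathcal K-\overline{\mathcal K}=2i\mathcal L.$$

Then $\Delta=\Delta^*=-\Delta^{\rm T}$ and $\|\Delta\|\le\|F\|_\infty^2$. Functions of time are identified with multiplication operators, and $\mathbf 1_T$ is the indicator of $[0,T]$. For operators, $\succ0$ means bounded below by a positive constant, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. Constants $C$ may change from line to line.

The main example is a stable OQHO, governed by the Hudson–Parthasarathy equation [16]

$$dX=AX\,dt+B\,dW,\qquad A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0.\tag{4}$$

Here $A$ is Hurwitz, $[X,X^{\rm T}]=2i\Theta$ with $\det\Theta\ne0$, and $W$ is an $m$-channel quantum Wiener process in the vacuum state. Its Ito matrix is $I_m+iJ$, where $J:=\mathbf J\otimes I_{m/2}$ and $\mathbf J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Any real $A,B$ and nonsingular real antisymmetric $\Theta$ satisfying the algebraic relation in (4) define an OQHO. In the invariant state, (2) and (3) hold with

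$$F(\lambda)=(i\lambda I_n-A)^{-1}B\sqrt{I_m+iJ}.$$

We impose no rank condition on $BJB^{\rm T}$.

An initial state $\rho_0$ of the OQHO, taken in tensor product with the vacuum, is called *sub-Gaussian* if

$$\sup_{u\in\mathbb R^n,\ |u|=1}\operatorname{Tr}\big(\rho_0\,e^{\gamma(u^{\rm T}X(0))^2}\big)<\infty\quad\text{for some }\gamma>0.\tag{5}$$

Examples are Gaussian states with any mean and covariance, number states, and finite superpositions of coherent states. The process is assumed stationary except in Section 6.

## 3. Quadratic-exponential cost with an indefinite weight

By a *window* we mean a family of measurable functions $\chi_T:\mathbb R\to[0,1]$ which vanish outside $[0,T]$ and satisfy $\frac1T\int\chi_T\to1$ as $T\to\infty$. For a real symmetric matrix $\Pi$ and $\theta\in\mathbb R$, the QEF is

$$\Xi_{\theta,T}:=\mathbf E e^{\frac\theta2Q_T}\in(0,+\infty],\qquad Q_T:=\int_0^T\chi_T(t)X(t)^{\rm T}\Pi X(t)\,dt.\tag{6}$$

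The functional of [5] corresponds to $\chi_T=\mathbf 1_T$, $\Pi\succ0$ and $\theta>0$. Since $(\theta,\Pi)$ can be replaced with $(-\theta,-\Pi)$, it suffices to give all proofs for $\theta\ge0$.

Let $\phi(z):=(e^z-1)/z$. With a bounded function $h$ on $\mathbb R$ we associate the operators

$$\mathcal N(h):=h\Pi\,\phi(-\Delta h\Pi),\qquad
\mathcal H(h):=I-\mathcal F^*\mathcal N(h)\mathcal F
=I+\sum_{j\ge1}\frac{(-1)^j}{j!}\mathcal F^*h\Pi(\Delta h\Pi)^{j-1}\mathcal F.\tag{7}$$

They are self-adjoint for real $h$, whatever the signature of $\Pi$. For a constant $h=\theta$, the operator $\mathcal H(\theta)$ is a convolution with the Hermitian symbol

$$H_\theta(\lambda):=I_m-\theta F^*\Pi\,\phi(-2i\theta\Psi\Pi)F.\tag{8}$$

For a fixed measurable $\chi:\mathbb R\to[0,1]$ and $z\in\mathbb C$, we abbreviate

$$\Gamma:=\chi\Pi,\qquad\mathcal N_z:=\mathcal N(z\chi)=\int_0^z\Gamma e^{-s\Delta\Gamma}ds,\qquad\mathcal H_z:=\mathcal H(z\chi),\qquad\mathcal V_z:=\mathcal F^*\mathcal N_z\overline{\mathcal F}.$$

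The relation $e^{-z\Gamma\Delta}=I-\mathcal N_z\Delta$ gives

$$\partial_z\mathcal N_z=(I-\mathcal N_z\Delta)\Gamma,\qquad \mathcal N_{z+w}=\mathcal N_z+\mathcal N_w-\mathcal N_z\Delta\mathcal N_w.\tag{9}$$

We will use the following continuation principle [17, Theorem 7.1.1]. Suppose the series $\sum_k z^k\mathbf E\zeta^k/k!$ of a real random variable $\zeta$ converges near $0$ and continues analytically to a neighbourhood of $[0,\theta]$. Then $\mathbf Ee^{\theta\zeta}$ is finite and equals the value of the continuation.

**Lemma 1.** *For $\theta>0$, the QEF (6) is finite if and only if $\mathcal H(s\chi_T)\succ0$ for all $s\in[0,\theta]$. In that case,*

$$\Xi_{\theta,T}=\det\mathcal H(\theta\chi_T)^{-1/2}.\tag{10}$$

*Proof.* Take $\chi=\chi_T$. The moments of $Q_T$ depend only on (1). We may therefore compute them for $X=\mathcal Fa+\overline{\mathcal F}a^\dagger$, where $a$ is the annihilation field on the Fock space over $L^2(\mathbb R,\mathbb C^m)$, in the vacuum $\upsilon$.

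Since $\mathbf 1_T\mathcal F$ is Hilbert–Schmidt, $\mathcal H_z-I$ is of trace class, and $Q_T$ is quadratic in $a,a^\dagger$ with trace class coefficients. It adds at most two particles and has norm at most $C(r+1)$ on vectors with at most $r$ particles. Such vectors are thus analytic for $Q_T$. Hence $Q_T$ is essentially self-adjoint, its distribution is determined by its moments, and the power series below converge for small $|z|$.

Put $\psi_z:=e^{zQ_T/2}\upsilon$ and $\xi(z):=\langle\upsilon,\psi_z\rangle$. From $[Q_T/2,X]=-\Delta\Gamma X$ and $[Q_T/2,a]=-\mathcal F^*\Gamma X$ we obtain

$$e^{zQ_T/2}ae^{-zQ_T/2}=a-\mathcal F^*\mathcal N_zX=\mathcal H_za-\mathcal V_za^\dagger.$$

This annihilates $\psi_z$, so that $a\psi_z=\mathcal Z_za^\dagger\psi_z$ with $\mathcal Z_z:=\mathcal H_z^{-1}\mathcal V_z$. After normal ordering, only the constant term and the $aa$ term of $Q_T$ contribute to $2\xi'=\langle\upsilon,Q_T\psi_z\rangle$. Therefore,

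$$2\xi'/\xi=\operatorname{Tr}(\mathcal F^*\Gamma\mathcal F)+\operatorname{Tr}(\mathcal Z_z\mathcal F^{\rm T}\Gamma\mathcal F).$$

On the other hand, (9) gives $\partial_z\mathcal H_z=-\mathcal H_z\mathcal F^*\Gamma\mathcal F-\mathcal V_z\mathcal F^{\rm T}\Gamma\mathcal F$. Thus $(\ln\det\mathcal H_z)'=-2\xi'/\xi$, and $\xi^2\det\mathcal H_z=1$ near $0$.

If $\mathcal H_s\succ0$ on $[0,\theta]$, the continuation principle yields (10). Conversely, if $\Xi_{\theta,T}<\infty$, then $\Xi_{s,T}$ is analytic on $[0,\theta)$ and continuous on $[0,\theta]$, so that $\Xi_{s,T}^2\det\mathcal H_s=1$ on this segment. The self-adjoint operators $\mathcal H_s$ are then invertible. They form a continuous path starting at $I$ and are therefore positive definite. ∎

The next lemma turns positivity into a quantitative bound which does not depend on the window.

**Lemma 2.** *Let $b,\kappa>0$ and $\|F\|_\infty^2\|\Pi\|\le\kappa$. There is $c_1\in(0,1/b]$, depending only on $b,\kappa$, with the following property. If $0\le\chi\le1$ and $\mathcal H(s\chi)\succ0$ for all $s\in[0,b)$, then*

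$$\mathcal H(s\chi)\succeq c_1(b-s),\qquad 0\le s\le b.\tag{11}$$

*The same implication holds for the matrices $H_s(\lambda)$ at almost every fixed $\lambda$.*

*Proof.* By (7), $\|\mathcal H_s-I\|\le e^{\kappa|s|}-1$. Hence $\mathcal H_s\succeq\frac12$ for real $s$ with $|s|\le\delta:=\kappa^{-1}\ln\frac32$. Since $\mathcal N_z^*=\mathcal N_{\bar z}$, the second identity in (9) gives

$$\mathcal H_z\mathcal H_z^*-\mathcal V_z\mathcal V_z^*=\mathcal H_{2\operatorname{Re}z}.\tag{12}$$

Applied at $z$ and $\bar z$, this shows that $\mathcal H_z$ is invertible in the strip $-\delta<2\operatorname{Re}z<b$. In this strip, $\mathcal Z_z=\mathcal H_z^{-1}\mathcal V_z$ is holomorphic, $\mathcal Z_0=0$, and (12) implies $\|\mathcal Z_z\|\le1$.

Apply the Schwarz–Pick lemma to the matrix elements of $w\mapsto\mathcal Z_{w/2}$ in the disc with diameter $(-\delta,b)$. For $0\le s<b$, it gives $\|\mathcal Z_{s/2}\|\le\varrho$, where

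$$\frac{1-\varrho}{1+\varrho}=\frac{\delta(b-s)}{b(\delta+s)}.$$

Now $\mathcal H_s=\mathcal H_{s/2}(I-\mathcal Z_{s/2}\mathcal Z_{s/2}^*)\mathcal H_{s/2}$ by (12), and $1-\varrho^2\ge\frac{1-\varrho}{1+\varrho}$. The bottom $\mu(s)$ of the spectrum of $\mathcal H_s$ therefore satisfies

$$\mu(s)\ge\frac{\delta(b-s)}{b(b+\delta)}\,\mu(s/2)^2.$$

Iterate this $r\ge1$ times, where $2^{-r}b\le\delta$. After the first step all arguments are at most $b/2$, and $\mu(2^{-r}s)\ge\frac12$. This proves (11). For the matrices, replace $\mathcal F,\overline{\mathcal F},\Gamma$ with $F(\lambda),\overline{F(-\lambda)},\Pi$. ∎

## 4. QEF growth rate for bounded spectral densities

With $\operatorname{sinc}z:=\frac{\sin z}z$ and $\operatorname{tanc}z:=\frac{\tan z}z$, define

$$D_\theta(\lambda):=\cos(\theta\Psi\Pi)-\theta\Phi\Pi\operatorname{sinc}(\theta\Psi\Pi).\tag{13}$$

As in [7, Eq. (51)], Euler's formula gives

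$$D_\theta\,e^{-i\theta\Psi\Pi}=I_n-\theta(\Phi+i\Psi)\Pi\,\phi(-2i\theta\Psi\Pi).\tag{14}$$

Hence $\det D_\theta=e^{i\theta\operatorname{Tr}(\Psi\Pi)}\det H_\theta$. The exponent is real, and its integral over $\lambda$ vanishes because $\operatorname{Tr}(\Lambda(0)\Pi)=0$.

The *critical values* $\theta_-<0<\theta_+$, which may be infinite, are defined by

$$\theta_+:=\sup\{b>0:\ \text{for almost all }\lambda,\ \det D_s(\lambda)\ne0\text{ for all }s\in[0,b]\}$$

and its analogue on the negative half-line. Thus $0<b\le\theta_+$ means that, for almost all $\lambda$, $H_s(\lambda)\succ0$ for all $s\in[0,b)$. For real $\theta\in[\theta_-,\theta_+]$, put

$$\Upsilon(\theta):=-\frac1{4\pi}\int_{\mathbb R}\ln\det D_\theta(\lambda)\,d\lambda=-\frac1{4\pi}\int_{\mathbb R}\ln\det H_\theta(\lambda)\,d\lambda.\tag{15}$$

This is finite on $(\theta_-,\theta_+)$ by Lemma 2 and the bound $\|H_\theta(\lambda)-I_m\|\le C\|F(\lambda)\|^2$.

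If $\Pi=S^2$ with $S\succeq0$, then (15) is the integral of [5], and $\theta_-=-\infty$. In this case $\theta\operatorname{tanc}(\theta S\Psi S)$ increases strictly with $\theta$, uniformly in $\lambda$. So for $\theta>0$, the inequality $\theta<\theta_+$ is the condition used in [5]:

$$\theta\operatorname*{ess\,sup}_\lambda\lambda_{\max}\big(S\Phi S\operatorname{tanc}(\theta S\Psi S)\big)<1.\tag{16}$$

We need a trace limit of Szegő type; compare [3, Lemma 6] and [14].

**Lemma 3.** *For any window, any real $\theta$ and any function $g(x)=(x-1)g_1(x)$ with $g_1$ continuous on $\mathbb R$,*

$$\lim_{T\to\infty}\frac1T\operatorname{Tr}g(\mathcal H(\theta\chi_T))=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}g(H_\theta(\lambda))\,d\lambda.$$

*Proof.* The spectra lie in a fixed bounded interval, $\|\mathcal H(\theta\chi_T)-I\|_1\le CT$, and $H_\theta-I_m$ is integrable. By polynomial approximation of $g_1$, it suffices to take $g(x)=(x-1)^r$ with $r\ge1$. By (7), the normalised trace is then a series, dominated uniformly in $T$, of multiples of

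$$\tfrac1T\operatorname{Tr}(\mathcal F^*\chi_T\mathcal M_1\chi_T\mathcal M_2\cdots\chi_T\mathcal M_p),$$

where the $\mathcal M_j$ are convolutions with symbols $M_j\in L^2\cap L^\infty$. For any such convolution $\mathcal M$, with kernel $k$, dominated convergence gives

$$\|\chi_T\mathcal M-\mathcal M\mathbf 1_T\|_2^2=\int_{\mathbb R}\|k(\tau)\|_2^2\,\|\chi_T(\cdot+\tau)-\mathbf 1_T\|_{L^2}^2\,d\tau=o(T).$$

Working from right to left, we find that $\chi_T\mathcal M_1\cdots\chi_T\mathcal M_p$ differs from $\mathcal M_1\cdots\mathcal M_p\mathbf 1_T$ by $o(\sqrt T)$ in Hilbert–Schmidt norm. The same is true of $\mathcal F^*\mathbf 1_T$ and $\mathbf 1_T\mathcal F^*$. All four operators have Hilbert–Schmidt norms $O(\sqrt T)$. The normalised trace thus differs by $o(1)$ from

$$\tfrac1T\operatorname{Tr}(\mathbf 1_T\mathcal F^*\mathcal M_1\cdots\mathcal M_p\mathbf 1_T)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}(F^*M_1\cdots M_p)\,d\lambda.$$

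Summing the series completes the proof. ∎

The following theorem uses the threshold $\theta_0:=1/\operatorname{ess\,sup}_\lambda\lambda_{\max}(|\Pi|\Phi(\lambda))$, where $|\Pi|:=\sqrt{\Pi^2}$. For $\Pi\succeq0$, this is the classical $\mathcal H_\infty$ threshold.

**Theorem 1.** *Suppose $X$ satisfies (2), $\Pi$ is any real symmetric matrix, and $\chi_T$ is any window.*

*(a) If $\Xi_{b,T}<\infty$ for some real $b\neq0$ and all large $T$, then, for every $\theta$ with $0\le\theta/b<1$,*

$$\lim_{T\to\infty}\frac1T\ln\Xi_{\theta,T}=\Upsilon(\theta).\tag{17}$$

*(b) If $\theta\notin[\theta_-,\theta_+]$, then $\Xi_{\theta,T}=+\infty$ for all large $T$.*

*(c) The limit (17) holds whenever $|\theta|<\frac\pi4\theta_0$. If $\Pi\succeq0$, it holds for all $\theta\in(-\infty,\theta_0)$.*

*Proof.* Suppose $b>0$ and $\Xi_{b,T}<\infty$ along a sequence $T\to\infty$. By Lemmas 1 and 2, $\mathcal H(s\chi_T)\succeq c_1(b-s)$ for $s\in[0,b]$ along this sequence. Lemma 3 with $g(x)=\max(0,c_1(b-s)-x)^2$ gives $H_s(\lambda)\succeq c_1(b-s)$ for almost all $\lambda$. Using rational $s$ and continuity in $s$, we can choose the exceptional set independently of $s$. Hence $b\le\theta_+$, which proves (b).

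For (a), combine these lower bounds and (10) with Lemma 3 for $g(x)=\ln\max(x,\frac12c_1(b-\theta))$.

For (c), write $\chi_T\Pi=RER$, where $R:=\sqrt{\chi_T|\Pi|}$ and $E$ is a symmetric orthogonal matrix, with $E=I_n$ if $\Pi\succeq0$. Put $\mathcal P_T:=R\mathcal PR$ and $\mathcal L_T:=R\mathcal LR$. Since $\mathcal P_T\pm i\mathcal L_T\succeq0$, we have $\|\mathcal L_T\|\le\|\mathcal P_T\|\le1/\theta_0$. A cyclic permutation of factors and the algebraic identity (14) show that $\mathcal H(s\chi_T)$ is invertible if and only if

$$\cos(s\mathcal L_TE)-s\mathcal P_TE\operatorname{sinc}(s\mathcal L_TE)=\big(I-s\mathcal P_TE\operatorname{tanc}(s\mathcal L_TE)\big)\cos(s\mathcal L_TE)\tag{18}$$

is invertible. The factorisation in (18) applies whenever the cosine is invertible.

This is so for $|s|<\frac\pi4\theta_0$. As the Taylor coefficients of $\operatorname{tanc}$ are nonnegative, we then also have $\|s\mathcal P_TE\operatorname{tanc}(s\mathcal L_TE)\|\le\tan(|s|/\theta_0)<1$. If $E=I_n$, then $\cos(s\mathcal L_T)\succeq I$ and $0\prec\operatorname{tanc}(s\mathcal L_T)\preceq I$ for all real $s$, so that (18) is invertible for all $s<\theta_0$. On these intervals, $\mathcal H(s\chi_T)\succ0$ by continuity in $s$. Now (c) follows from Lemma 1 and (a). ∎

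Both constants in (c) are optimal, as Section 7 shows. The remaining question is whether the QEF is finite on the rest of $[\theta_-,\theta_+]$.

## 5. Switched costs and the full range of risk sensitivity

Let the cost be switched on and off at a rate $\epsilon>0$:

$$\chi_T(t):=1-e^{-\epsilon\min(t,\,T-t)},\qquad 0\le t\le T,\tag{19}$$

with $\chi_T=0$ elsewhere. Since $T-\int\chi_T\le2/\epsilon$, this is a window for any $\epsilon=\epsilon_T$ with $T\epsilon_T\to\infty$, and in particular for a constant $\epsilon$.

At a critical value $b$, the operator $\mathcal H(b)$ has no spectral gap, so an error that is merely small in norm could destroy positivity. The next lemma controls the error relative to the local distance $b-h(t)$ from this value.

**Lemma 4.** *Suppose (3) holds and $b\in(0,\theta_+]$ is finite. There are $c,\epsilon_0>0$ such that every compactly supported Lipschitz function $h:\mathbb R\to[0,b)$ with $|h'|\le\epsilon_0(b-h)$ satisfies*

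$$\mathcal H(h)\succeq c\,\big(\mathcal H(b)+b-h\big)\succ0.\tag{20}$$

*Proof.* By scaling $\Pi$, assume $b=1$. Lemma 2 gives $H_s\succeq c_1(1-s)$ for $s\in[0,1]$. In particular $\mathcal H(1)\succeq0$, which implies the last inequality in (20).

*Step 1: a uniformly positive symbol.* We claim that, for some positive integer $k$,

$$G_s:=\frac{H_s-s^{2k}H_1}{1-s}\succeq\frac{c_1}2,\qquad 0\le s<1,\quad\lambda\in\mathbb R.\tag{21}$$

The function $Y_s:=(H_s-H_1)/(1-s)$ has a Lipschitz constant $L$ in $s\in[0,1]$ which is independent of $\lambda$, and

$$G_s=Y_s+(1+s+\dots+s^{2k-1})H_1.$$

Fix $\eta\in(0,1)$ with $L\eta\le c_1/2$. If $k$ is large, the geometric sum is at least $1/\eta$ for all $s\ge1-\eta/2$. For such $s$,

$$G_s\succeq Y_{1-\eta}+H_1/\eta-L\eta=H_{1-\eta}/\eta-L\eta\succeq c_1/2.$$

For $s\le1-\eta/2$, we have $G_s\succeq c_1-\frac2\eta(1-\frac\eta2)^{2k}\|\mathcal H(1)\|$, which is also at least $c_1/2$ for large $k$. We fix such a $k$.

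*Step 2: freezing the coefficients.* Put $d:=1-h$ and suppose $|d'|\le\epsilon d$. Consider

$$\mathcal G:=d^{-1/2}\big(\mathcal H(h)-h^k\mathcal H(1)h^k\big)d^{-1/2}.$$

By (7), $\mathcal G$ is a sum over $j\ge0$. For $j\ge1$, the $j$th term has the kernel $\int K_j\beta\,dt_1\cdots dt_j$ in the variables $(t_0,t_{j+1})$, where

$$K_j:=\frac{(-1)^j(2i)^{j-1}}{j!}f(t_1-t_0)^*\Pi\Lambda(t_1-t_2)\Pi\cdots\Lambda(t_{j-1}-t_j)\Pi f(t_j-t_{j+1}),$$

$$\beta:=\frac{h(t_1)\cdots h(t_j)-h(t_0)^kh(t_{j+1})^k}{\sqrt{d(t_0)d(t_{j+1})}}.$$

The term $j=0$ is multiplication by $\beta$ with $t_0=t_1$. Let $r:=\sum_{l=0}^j|t_l-t_{l+1}|$. By (3), the integral of $\|K_j\|e^{\alpha r}$ over all variables except $t_0$, or over all except $t_{j+1}$, is at most $C^j/j!$.

For $x\in\mathbb R$, let $\mathcal G_x\succeq c_1/2$ be the convolution with symbol $G_{h(x)}$. It has the same expansion, with $\beta$ replaced by

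$$\beta_x:=\frac{h(x)^j-h(x)^{2k}}{d(x)},\qquad|\beta_x|\le j+2k.$$

Put $\ell:=\epsilon^{-1/2}$ and $q:=e^{\epsilon(\ell+r)}$, and let $|t_0-x|\le\ell$. Then $q^{-1}\le d(t_l)/d(x)\le q$, and hence $|h(t_l)-h(x)|\le(q-1)d(x)$, for all $l$. The numerators of $\beta$ and $\beta_x$ thus differ by at most $(j+2k)(q-1)d(x)$. It follows that

$$|\beta-\beta_x|\le(j+2k)(q^2-1),\qquad|\beta|\le(j+2k)q^2.\tag{22}$$

Let $e_x$ be the indicator of $[x,x+\ell]$. Then

$$\widetilde{\mathcal G}:=\frac1\ell\int_{\mathbb R}e_x\mathcal G_xe_x\,dx\succeq\frac{c_1}2.$$

In the expansion of this operator, $\beta$ is replaced by $\widetilde\beta:=\frac1\ell\int e_x(t_0)e_x(t_{j+1})\beta_x\,dx$. The total weight $\frac1\ell\int e_x(t_0)e_x(t_{j+1})\,dx$ lies between $1-r/\ell$ and $1$. For $\epsilon\le\min(1,\alpha/4)$, (22) therefore gives

$$|\beta-\widetilde\beta|\le(j+2k)\big(q^2-1+r/\ell\big)\le C(j+2k)\sqrt\epsilon\,e^{\alpha r}.$$

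The Schur test and summation over $j$ yield $\|\mathcal G-\widetilde{\mathcal G}\|\le C\sqrt\epsilon$, with $C$ independent of $h$.

*Step 3: conclusion.* For a sufficiently small $\epsilon=\epsilon_0$ we have $\mathcal G\succeq c_1/4$, that is,

$$\mathcal H(h)\succeq h^k\mathcal H(1)h^k+\tfrac14c_1d.$$

Since $\mathcal H(1)\succeq0$ and $(1-h^k)^2\le kd$, we also have

$$\mathcal H(1)\preceq2h^k\mathcal H(1)h^k+2(1-h^k)\mathcal H(1)(1-h^k)\preceq2h^k\mathcal H(1)h^k+2k\|\mathcal H(1)\|d.$$

These two inequalities imply (20). ∎

**Theorem 2.** *Suppose $X$ satisfies (2), (3), $\Pi$ is any real symmetric matrix, and $\mathcal I\subset\mathbb R$ is a compact interval contained in $[\theta_-,\theta_+]$. There is $\epsilon_0>0$ such that the QEF with the switching (19) is finite for all $\epsilon\le\epsilon_0$, $T>0$ and $\theta\in\mathcal I$. If $\epsilon_T\le\epsilon_0$ for large $T$ and $T\epsilon_T\to\infty$, then*

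$$\lim_{T\to\infty}\frac1T\ln\Xi_{\theta,T}=\Upsilon(\theta)<\infty,\qquad\theta\in\mathcal I.$$

*If, instead of (3), $F$ is only assumed continuous and vanishing at infinity, the same holds for compact intervals $\mathcal I\subset(\theta_-,\theta_+)$.*

*Proof.* It suffices to take $\mathcal I=[0,b]$ with $b>0$. For $s\in[0,b]$, the function $h=s\chi_T$ satisfies

$$|h'|\le\epsilon s(1-\chi_T)\le\epsilon(b-h).$$

Lemmas 4 and 1 give finiteness of the QEF, and Theorem 1(a) gives the limit for $\theta<b$.

For $\theta=b$, we must control the small eigenvalues of $\mathcal H(b\chi_T)$. For $0<y<1$, let $n_T(y)$ be the number of its eigenvalues in $[0,y]$, and put

$$\nu(y):=\frac1{2\pi}\int_{\mathbb R}\#\{\text{eigenvalues of }H_b(\lambda)\text{ in }[0,y]\}\,d\lambda.$$

By (3), $H_b(\lambda)$ is real analytic and tends to $I_m$ at infinity. Its determinant therefore has finitely many real zeros, each of finite order. Hence $\Upsilon(b)$ is finite and $\int_0^{1/2}\nu(y)\,dy/y<\infty$.

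By (20), $\mathcal H(b\chi_T)\succeq c(\mathcal H(b)+I-\mathbf 1_T)$ for some $c\in(0,1]$ independent of $T$. Let $y<c/16$, and let $\mathcal E$ be the spectral projection of $\mathcal H(b)$ for $[0,16y/c]$. Every unit vector $v$ in the spectral subspace counted by $n_T(y)$ satisfies

$$\|(I-\mathcal E)v\|\le\tfrac14,\qquad\|(I-\mathbf 1_T)v\|\le\tfrac14,$$

and so $\|\mathcal E\mathbf 1_Tv\|\ge\frac12$. Summation over an orthonormal basis of this subspace gives

$$n_T(y)\le4\|\mathcal E\mathbf 1_T\|_2^2=4T\nu(16y/c).$$

Consequently, for small $\eta>0$,

$$0\le\frac1T\operatorname{Tr}\big(\ln\max(\mathcal H(b\chi_T),\eta)-\ln\mathcal H(b\chi_T)\big)=\frac1T\int_0^\eta n_T(y)\frac{dy}y\le4\int_0^{16\eta/c}\nu(y)\frac{dy}y.$$

The right-hand side is independent of $T$ and tends to zero with $\eta$. Applying Lemma 3 to $\ln\max(x,\eta)$ and then letting $\eta\to0$ proves the limit at $\theta=b$.

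Now let $F$ be continuous and vanish at infinity, and choose $b<b_1<b_2<\theta_+$. Approximate $F$ uniformly by Fourier transforms $\widehat F$ of smooth compactly supported kernels. Each $\widehat F$ defines a Gaussian process satisfying (3). By (7), the associated operators $\widehat{\mathcal H}(s\chi)$ approach $\mathcal H(s\chi)$ in norm, uniformly over $0\le s\le b_2$ and $0\le\chi\le1$.

Since $H_s$ is uniformly positive definite for $s\in[0,b_2]$, the upper critical value of a close approximant is at least $b_2$. Lemmas 4 and 2 then give $\widehat{\mathcal H}(s\chi_T)\succeq c_1(b_2-b_1)$ for $0\le s\le b_1$ and $\epsilon\le\epsilon_0(\widehat F)$. The constant $c_1$ is common to all close approximants. Fixing a sufficiently close one, we obtain $\mathcal H(s\chi_T)\succ0$ on $[0,b_1]$. Lemma 1 and Theorem 1(a) complete the proof. ∎

In particular, if (3) holds and both critical values are finite, a single switching rate, independent of $T$ and $\theta$, serves the whole closed interval $[\theta_-,\theta_+]$.

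## 6. QEF growth rate for non-Gaussian initial states

For the OQHO (4), let $\Xi^{\rho_0}_{\theta,T}$ denote the QEF for an initial state $\rho_0$. The symbols $\Xi_{\theta,T}$, $\Upsilon$ and $\theta_\pm$ still refer to the invariant state.

**Theorem 3.** *Suppose the OQHO (4) is stable and driven by vacuum fields, $\rho_0$ satisfies (5), $\Pi$ is any real symmetric matrix, and the cost is switched according to (19).*

*(a) For every compact interval $\mathcal I\subset\mathbb R$ contained in $[\theta_-,\theta_+]$, there are $C,\epsilon_0>0$ such that*

$$\big|\Xi^{\rho_0}_{\theta,T}/\Xi_{\theta,T}-1\big|\le C\epsilon,\qquad\theta\in\mathcal I,\quad T>0,\quad\epsilon\le\epsilon_0.$$

*(b) If $\epsilon_T\to0$ and $T\epsilon_T\to\infty$ (for example, $\epsilon_T=T^{-1/2}$), then, for every real $\theta$,*

$$\lim_{T\to\infty}\frac1T\ln\Xi^{\rho_0}_{\theta,T}=
\begin{cases}\displaystyle-\frac1{4\pi}\int_{\mathbb R}\ln\det D_\theta(\lambda)\,d\lambda<\infty&\text{if }\theta_-\le\theta\le\theta_+,\\[2mm]+\infty&\text{otherwise.}\end{cases}\tag{23}$$

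*Proof. Step 1: Gaussian initial states.* Put $\Sigma:=P(0)$. Define $\mathcal O:\mathbb C^n\to L^2(\mathbb R,\mathbb C^n)$ by $(\mathcal Ox)(t):=e^{tA}x$ for $t\ge0$ and zero otherwise. For a zero-mean Gaussian initial state with real covariance matrix $\Sigma_0$, the covariance operator of $X$ on $[0,T]$ is the compression of $\mathcal K+\mathcal O(\Sigma_0-\Sigma)\mathcal O^{\rm T}$. The commutators, and hence $\mathcal N_z=\mathcal N(z\chi_T)$, are unchanged.

The proof of Lemma 1 does not use stationarity. Also, $\det\mathcal H_z=\det(I-\mathcal K\mathcal N_z)$, with $\mathcal K$ compressed to $[0,T]$. For small $z$, the finite-rank perturbation formula therefore gives

$$\Xi^{\rho_0}_{z,T}=\Xi_{z,T}\det\big(I_n-(\Sigma_0-\Sigma)M(z)\big)^{-1/2},\tag{24}$$

where

$$M(z):=\mathcal O^{\rm T}\mathcal N_z(I-\mathcal K\mathcal N_z)^{-1}\mathcal O
=\mathcal O^{\rm T}\mathcal N_z\mathcal O+\mathcal O^{\rm T}\mathcal N_z\mathcal F\mathcal H_z^{-1}\mathcal F^*\mathcal N_z\mathcal O.\tag{25}$$

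This matrix is symmetric. Indeed, $\mathcal N_z^{\rm T}=-\mathcal N_{-z}$, so (9) gives $\mathcal N_z^{\rm T}-\mathcal N_z=\mathcal N_z^{\rm T}(\mathcal K-\mathcal K^{\rm T})\mathcal N_z$. This is equivalent to the symmetry of $\mathcal N_z(I-\mathcal K\mathcal N_z)^{-1}$.

*Step 2: sub-Gaussian initial states.* By (5) and polarisation, the symmetrised moments of $X(0)$ of order $j$ are bounded by $C^{j+1}j^{j/2}$. Hence

$$g(u):=e^{-u^{\rm T}\Sigma u/2}\operatorname{Tr}\big(\rho_0e^{u^{\rm T}X(0)}\big)$$

extends to an entire function on $\mathbb C^n$ with $|g(u)|\le Ce^{C|u|^2}$. Cauchy's estimates on a polydisc of radius $\sqrt j$ bound its derivatives of order $2j$ at $0$ by $C^{j+1}j!$. The series

$$\mathcal R(M):=\sum_{j\ge0}\frac1{j!}\Big(\frac12\partial_u^{\rm T}M\partial_u\Big)^jg(u)\Big|_{u=0}$$

is thus holomorphic in the symmetric matrix $M$ near $0$, with $\mathcal R(0)=1$. We claim that, as formal power series in $z$,

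$$\sum_{j\ge0}\frac{(z/2)^j}{j!}\,\mathbf E_{\rho_0}Q_T^j=\Xi_{z,T}\,\mathcal R(M(z)).\tag{26}$$

For zero-mean Gaussian states, $g(u)=e^{u^{\rm T}(\Sigma_0-\Sigma)u/2}$, and (26) is (24).

In general, each coefficient on either side of (26) is a finite linear combination of symmetrised moments of $X(0)$ of even order, with coefficients independent of $\rho_0$. On the left, this follows by substituting the solution of (4) and averaging over the vacuum. On the right, it follows from $M(0)=0$. The difference of two corresponding coefficients is therefore the mean of a fixed even Weyl-ordered polynomial $p=\sum_lp_{2l}$, where $p_{2l}$ is homogeneous of degree $2l$.

The Gaussian mean of $p$ is a polynomial in $\Sigma_0$. It vanishes on the open set $\Sigma_0+i\Theta\succ0$, and hence identically. At $\Sigma_0=xx^{\rm T}$ it equals $\sum_l(2l-1)!!\,p_{2l}(x)$. Thus $p=0$, which proves (26).

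*Step 3: a uniform bound on $M$.* Take $\mathcal I=[0,b]$ with $b>0$, and let $\theta\in\mathcal I$, $h:=\theta\chi_T$ and $d:=b-h$. For $t\ge0$, we have $h(t)\le b\epsilon t$ and $d(t)\ge be^{-\epsilon t}$. Since $A$ is Hurwitz, it follows that $\|d^{-1/2}h\Pi\mathcal O\|\le C\epsilon$ for small $\epsilon$.

Moreover, $d(t)/d(s)\le e^{\epsilon|t-s|}$. By (3) and the Schur test, the operators $d^{-1/2}\mathcal F^*d^{1/2}$ and $d^{-1/2}\Delta d^{1/2}$ are uniformly bounded. Writing $\mathcal N_\theta=\phi(-h\Pi\Delta)h\Pi$, we obtain

$$\|d^{-1/2}\mathcal F^*\mathcal N_\theta\mathcal O\|\le C\epsilon,\qquad\|\mathcal O^{\rm T}\mathcal N_\theta\mathcal O\|\le C\epsilon.$$

Lemma 4 gives $\|d^{1/2}\mathcal H_\theta^{-1}d^{1/2}\|\le1/c$. Substitution into (25) yields $\|M(\theta)\|\le C\epsilon$, uniformly in $T$ and $\theta\in[0,b]$.

For small $\epsilon$, the right-hand side of (26) is therefore analytic in a neighbourhood of $[0,b]$. By the continuation principle, $\Xi^{\rho_0}_{\theta,T}=\Xi_{\theta,T}\mathcal R(M(\theta))$ on this segment. This proves (a) and, together with Theorem 2, the first line of (23).

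*Step 4: supercritical values.* Suppose $b:=\theta_+<\infty$. We show that $\Upsilon'(s)\to+\infty$ as $s\uparrow b$.

The function $H_s(\lambda)$ is smooth and tends to $I_m$ as $\lambda\to\infty$, locally uniformly in $s$. Hence $H_b(\lambda_*)$ is singular for some $\lambda_*$, since otherwise positivity would persist beyond $b$. Thus $\lambda_{\min}(H_s(\lambda))\le C(b-s+|\lambda-\lambda_*|)$ near $(b,\lambda_*)$.

For $0<\eta\le s<b$, Lemma 2 and Taylor's formula give

$$c_1\eta\preceq H_{s-\eta}\preceq H_s-\eta\,\partial_sH_s+C\eta^2.$$

For a fixed small $\eta$, this implies $-\partial_sH_s\succeq c_1/2-H_s/\eta$, and so

$$-\operatorname{Tr}(H_s^{-1}\partial_sH_s)\ge\tfrac12c_1\operatorname{Tr}H_s^{-1}-m/\eta.$$

The integral of the left-hand side over $\mathbb R$ is $4\pi\Upsilon'(s)$. Its part over any fixed bounded interval around $\lambda_*$ tends to $+\infty$ as $s\uparrow b$. Outside a large interval, the integrand is $O(\lambda^{-2})$ uniformly in $s$. Hence $\Upsilon'(s)\to+\infty$.

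Finally, $\ln\Xi^{\rho_0}_{\theta,T}$ is convex in $\theta$. For $0<s<b<\theta$, the first line of (23) therefore gives

$$\liminf_{T\to\infty}\frac1T\ln\Xi^{\rho_0}_{\theta,T}\ge\Upsilon(s)+(\theta-s)\Upsilon'(s).$$

Letting $s\uparrow b$ completes the proof. ∎

## 7. Two examples

### 7.1. A one-mode OQHO with an indefinite cost

Let $A=-I_2$, $B=I_2$, $\Theta=\frac12\mathbf J$ and $\Pi=\operatorname{diag}(1,-1)$, so that the cost is the squared position minus the squared momentum. Then

$$\Phi=\frac{I_2}{1+\lambda^2},\qquad\Psi=\frac{\mathbf J}{1+\lambda^2},\qquad(\mathbf J\Pi)^2=I_2.$$

With $x:=\theta/(1+\lambda^2)$, (13) becomes $D_\theta=I_2\cos x-\Pi\sin x$, and $\det D_\theta=\cos2x$. Hence $\theta_0=1$, $\theta_\pm=\pm\pi/4$, and

$$\Upsilon(\theta)=-\frac1{4\pi}\int_{\mathbb R}\ln\cos\frac{2\theta}{1+\lambda^2}\,d\lambda,\qquad|\theta|\le\frac\pi4.$$

By Theorem 1(b), the constant $\pi/4$ in Theorem 1(c) cannot be increased.

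### 7.2. Necessity of the switching

**Proposition 1.** *For any $1<r_1<r_2$, there is a stable OQHO with $\det(BJB^{\rm T})\ne0$ and a weight $\Pi\succ0$ such that $\theta_+>r_2\theta_0$, while, in the invariant state with $\chi_T=\mathbf 1_T$, we have $\Xi_{\theta,T}=+\infty$ for all $\theta\ge r_1\theta_0$ and all large $T$.*

*Proof.* We first derive a necessary condition for finiteness when $\Pi\succeq0$ and $\theta>0$. If $\Xi_{\theta,T}<\infty$, then (18) with $E=I_n$ is invertible for all $s\in[0,\theta]$. By continuity in $s$ and the inequality $x\coth x\le1+|x|$,

$$\theta\mathcal P_T\preceq\operatorname{tanc}(\theta\mathcal L_T)^{-1}\preceq I+\theta|\mathcal L_T|.$$

Hence every unit vector $v$ satisfies

$$\theta\langle v,\mathcal P_Tv\rangle\le1+\theta\|\mathcal L_Tv\|.\tag{27}$$

For an even $k\ge2$, take a real minimal realisation, of order $n=k+2$, of

$$S_0(sI_n-A)^{-1}B_0=\operatorname{diag}\Big(\frac1{1+s},\ \frac{(1-s)^k}{(1+s)^{k+1}}\Big).$$

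When driven by a two-channel vacuum field, its output has the spectral functions

$$\Phi_0=\frac{I_2}{1+\lambda^2},\qquad\Psi_0=\begin{bmatrix}0&\psi\\-\overline\psi&0\end{bmatrix},\qquad\psi=\frac{(1+i\lambda)^{k-1}}{(1-i\lambda)^{k+1}}.$$

With the unit weight on this output, $\theta_0=1$. Also, $\theta\Phi_0\operatorname{tanc}(\theta\Psi_0)=\tanh(\frac\theta{1+\lambda^2})I_2$, so that (16) holds for all $\theta>0$.

Let $\mathcal P_0,\mathcal L_0$ be the corresponding convolutions. Take $v(t)=(0,\,p(t)e^{-t})^{\rm T}$ for $t\ge0$ and zero otherwise, where $p$ is a polynomial of degree at most $k-2$. The Fourier transform of $\mathcal L_0v$ is a strictly proper rational function of $s=i\lambda$ whose only pole is $s=1$. Hence $\mathcal L_0v$ vanishes for $t>0$. The Laguerre functions are complete in $L^2(0,\infty)$, and the compression of $\mathcal P_0$ to the half-line has norm $1$. We can therefore fix $k$ and a unit vector $v$ of this form with $r_1\langle v,\mathcal P_0v\rangle>1$.

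It remains to remove the degeneracies. The map $\Theta\mapsto A\Theta+\Theta A^{\rm T}$ is a bijection on real antisymmetric matrices of the even order $n$, among which the nonsingular ones form an open dense set. Hence there is a nonsingular antisymmetric $\Theta_1$ for which $-(A\Theta_1+\Theta_1A^{\rm T})$ is nonsingular. The latter matrix can be written as $B_1(\mathbf J\otimes I_{n/2})B_1^{\rm T}$.

Add $n$ noise channels and set $B:=[B_0,\ \eta B_1]$, up to the ordering of channels, and $\Pi:=S_0^{\rm T}S_0+\eta I_n$. Both $BJB^{\rm T}$ and the solution $\Theta$ of (4) are affine in $\eta^2$ with nonsingular leading coefficients. They are thus nonsingular for all small $\eta>0$.

Write $(S_0^{\rm T}S_0)^{1/2}=US_0$ with a real isometry $U:\mathbb R^2\to\mathbb R^n$. As $\eta\to0$, the functions $\sqrt\Pi\Phi\sqrt\Pi$ and $\sqrt\Pi\Psi\sqrt\Pi$ converge uniformly to $U\Phi_0U^{\rm T}$ and $U\Psi_0U^{\rm T}$. Hence $\theta_0\to1$ and, by (16), $\theta_+\to\infty$.

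Now test (27) on $Uv$ at $\theta=r_1\theta_0$. As $T\to\infty$ and then $\eta\to0$, the left-hand side tends to $r_1\langle v,\mathcal P_0v\rangle>1$, and the right-hand side tends to $1$. For a small fixed $\eta$, (27) therefore fails for all large $T$, and the QEF is infinite. Since $Q_T\succeq0$, it is also infinite for larger $\theta$. ∎

Thus (16) alone does not imply the conclusion of [5, Theorem 1], and the bound $\theta<\theta_0$ in Theorem 1(c) cannot be improved by any universal factor. For the same systems, Theorem 3 restores the formula on the entire range (16) once the cost is switched slowly.

## 8. Conclusion

We have proved the frequency-domain formula for the QEF growth rate for weights of arbitrary signature and zero-mean stationary Gaussian quantum processes with bounded spectral density, under eventual finiteness of the QEF at a slightly stronger risk sensitivity. For stable OQHOs with vacuum inputs and slowly switched costs, the rate has been found for all real values of the parameter, including the critical ones, and is the same for all sub-Gaussian initial states. In this setting, the first zeros of $\det D_\theta$ give the exact limits of admissible risk sensitivity. For the rectangular window these limits can be narrower, and we have not determined their exact values for an individual system.
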